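# Singular Subspaces of Deep Jacobians at Two Inputs: An Exact Overlap Formula for Haar Orthogonal Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free probability describes the singular values of the Jacobian of a wide multilayer perceptron (MLP), and the description does not depend on the direction of the input. We ask how much the singular vectors depend on it. For Haar orthogonal weights and width $N$, we compute the limit overlap between the top $sN$ right singular vectors at one input and the top $tN$ at another. The answer is an explicit continued fraction with one term per layer. For activations such as tanh and SiLU, it holds however fast the depth grows with $N$. The key is an invariance of the MLP that fixes two hidden vectors and rotates all deeper layers at once. We deduce that the first $K$ layers predict the top subspace with optimal squared error of order $1/K$. We also find, with sharp constants, how far the subspace moves when the input moves by $\delta$. For smooth activations the order is $\delta$ in the ordered phase, $\delta^{1/2}$ at criticality, and $(\log 1/\delta)^{-1/2}$ in the chaotic phase.

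## 1 Introduction

Free probability is the main tool for studying dynamical isometry of deep neural networks [15]. The object of that study is the input-output Jacobian of an MLP of width $N$ and depth $L$,
$$J_L=D_LW_L\cdots D_1W_1,$$
where $W_\ell$ is a weight matrix and $D_\ell$ is the diagonal Jacobian of the activation. Collins and Hayase [6] proved, for Haar orthogonal weights, the asymptotic freeness that the study requires. Their proof uses the fact that a forward pass is unchanged when a weight is multiplied by a rotation fixing the incoming hidden vector.

The resulting singular value distribution depends on the input only through its norm. It says how strongly perturbations are amplified, but not which perturbations are amplified. Are the most sensitive directions at one input also sensitive at another?

Two observations suggest opposite answers. The two Jacobians share all their weights. On the other hand, gradients at different inputs can lose their correlation as the depth grows [2]. We settle the question by using rotations that fix two hidden vectors.

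### 1.1 Main Results

Let $J_L$ and $\tilde J_L$ be the Jacobians at two inputs, with right singular vectors $u_i$ and $\tilde u_j$ ordered by decreasing singular value. Let $P_s$ project onto the span of $\{u_i: i\le sN\}$, and define $\tilde P_t$ likewise. The overlap is
$$\operatorname{tr}(P_s\tilde P_t)=\frac1N\sum_{i\le sN}\sum_{j\le tN}\langle u_i,\tilde u_j\rangle^2 .$$
It would tend to $st$ if the two projections were asymptotically free.

Firstly, under two nondegeneracy conditions, we show that for $L=L(N)\to\infty$, almost surely,
$$\operatorname{tr}(P_s\tilde P_t)\to st+\sqrt{s(1-s)t(1-t)}\;\lim_{K\to\infty}m_1\circ\cdots\circ m_K(0),\qquad m_\ell(\rho)=\beta_\ell+\frac{\alpha_\ell^2\rho}{1-\beta_\ell\rho}$$
(Theorem 4.2). The coefficients $\alpha_\ell,\beta_\ell$ are explicit two-dimensional Gaussian integrals. There is no upper bound on $L(N)$ if the derivative of the activation is nonzero almost everywhere. For ReLU we require $s,t<1/2$ and $\log L=o(N)$.

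Secondly, we identify the asymptotically best predictor of $P_s$ from the first $K$ layers and compute its error (Proposition 4.3).

Lastly, we determine the distance between $P_s$ and $\tilde P_s$ at nearby inputs in the ordered, critical and chaotic phases (Theorem 5.1). For ReLU, even orthogonal inputs keep an overlap above $st$ at infinite depth. Their left singular subspaces merge, although the Jacobians themselves become uncorrelated (Corollary 5.3).

### 1.2 Related Works

Asymptotic freeness and limit singular value distributions at fixed depth are proved in [6, 14] for orthogonal weights and in [19] for Gaussian weights. The framework of [19] allows several inputs. Hanin and Nica [11] treat norms of gradients when depth and width grow together. These works do not compute overlaps of singular subspaces.

The closest work on singular vectors is that of Haas, Gatine, Cosse and Bouraoui [10]. At fixed width and for one pattern of gates, they show that the singular vectors of partial products align once consecutive singular values separate. The gaps between their Lyapunov exponents are of order $1/N$ in the bulk, so this mechanism needs depth beyond the width. Our argument uses no gap.

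Overlaps for other correlated ensembles are computed in [1, 4]. Bousseyroux [3] derives a two-resolvent formula for jointly invariant pairs by the replica method. We know of no earlier overlap formula for deep Jacobians.

Our one-layer computation adapts Haagerup's proof of the multiplicativity of the $S$-transform [8] and its two-variable version due to Voiculescu [18, Lemmas 2.1–2.4], where the same geometric series occurs. The statements in [18] concern germs at the origin. We need every level $s$ and uniformity in an unbounded factor, which we obtain from a theorem of Haagerup and Larsen [9]. The invariance, and the idea of discarding the fixed directions, come from [6]. The map $m_\ell$ has the form of Stokes's rule for the reflectance of a pile of plates [17].

### 1.3 Organization of the Paper

Section 2 fixes the setting and collects preliminary facts. Section 3 proves the invariance and computes the effect of one layer. Section 4 proves the overlap formulas, and Section 5 applies them to the three phases and to ReLU. Section 6 discusses what remains open.

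## 2 Preliminaries

### 2.1 Setting of MLP

For each $N\ge3$ and an input $x^0\in\mathbb R^N$, define for $\ell\ge1$
$$h^\ell=W_\ell x^{\ell-1}+b^\ell,\qquad x^\ell=\varphi(h^\ell),\qquad D_\ell=\operatorname{diag}(\varphi'(h^\ell)).$$
The MLP of depth $L$ consists of the first $L$ layers. Depths are deterministic and may depend on $N$. We put $J_0=I$. A tilde marks objects computed from a second input $\tilde x^0$ with the same parameters. Different widths may be coupled in any way. We assume the following.

- **(d1)** $W_\ell=\sigma_wO_\ell$ with $O_\ell$ Haar orthogonal, and $b^\ell\sim\mathcal N(0,\sigma_b^2I)$. All are independent, $\sigma_w>0$, and $\sigma_b\ge0$.
- **(d2)** The inputs are deterministic. Their Gram matrix divided by $N$ converges to a matrix $\Gamma_0$ with positive diagonal.
- **(a1)** The activation $\varphi$ is Lipschitz and nonconstant.
- **(a2)** We fix a bounded Borel version of $\varphi'$, and it is continuous at almost every point.

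### 2.2 Basic Notations

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\|A\|_2^2=\operatorname{tr}(A^\top A)$ and $v_s=s(1-s)$ for $0<s<1$. The projection $P_s$ is as in Section 1.1, with ties broken by a fixed measurable rule. Its analogue for left singular vectors is $Q_s$.

**Soft projections.** For a positive semidefinite matrix $M$ of rank greater than $sN$, put
$$\Phi_s(M)=\lambda M(I+\lambda M)^{-1},$$
where $\lambda>0$ is the unique number with $\operatorname{tr}\Phi_s(M)=s$. For smaller rank put $\Phi_s(M)=sI$. Define
$$X_s(M)=\frac{\Phi_s(M)-sI}{\sqrt{v_s}},\qquad \rho_{s,t}(M,\tilde M)=\operatorname{tr}\big(X_s(M)X_t(\tilde M)\big).$$
Since $0\le\Phi_s\le I$, the matrix $X_s$ has operator norm at most $v_s^{-1/2}$ and satisfies $\|X_s\|_2\le1$. Hence $|\rho_{s,t}|\le1$. The number $\rho_{s,t}$ is unchanged by rescaling either argument and by simultaneous orthogonal conjugation. Note that $X_s(I)=0$.

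**Lemma 2.1.** *If $P$ projects onto top $\lfloor sN\rfloor$ eigenvectors of $M$, then*
$$\|P-\Phi_s(M)\|_2^2\le v_s\big(1-\rho_{s,s}(M,M)\big)+2/N .$$

*Proof.* Let $f_1\ge\dots\ge f_N$ be the eigenvalues of $F=\Phi_s(M)$. Among weights $w_i\in[0,1]$ with sum $sN$, the quantity $\sum w_if_i$ is largest when the first weights are filled first. Taking $w_i=f_i$ gives $\operatorname{tr}F^2\le\operatorname{tr}(PF)+1/N$. Thus $\|P-F\|_2^2\le s-\operatorname{tr}F^2+2/N$. Finally, $\operatorname{tr}F^2=s^2+v_s\rho_{s,s}(M,M)$. ∎

### 2.3 Asymptotic Freeness

Let $\mathcal A,\mathcal B$ be finite families of symmetric $N\times N$ matrices. Let $\tau_{\mathcal A*\mathcal B}$ be the free product of their distributions under $\operatorname{tr}$. For a noncommutative polynomial $f$, set
$$\delta_f(\mathcal A,\mathcal B)=\operatorname{tr}f(\mathcal A,\mathcal B)-\tau_{\mathcal A*\mathcal B}(f).$$
We call two norm-bounded sequences of families *asymptotically free* if $\delta_f\to0$ for all $f$. Equivalently, they are free in every subsequential limit distribution. We do not require a limit to exist.

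**Proposition 2.2.** *Let $O$ be Haar orthogonal. For all $f$ and $C,\varepsilon>0$,*
$$\sum_N\ \sup_{\mathcal A,\mathcal B}\ \mathbb P\big(|\delta_f(O\mathcal AO^\top,\mathcal B)|>\varepsilon\big)<\infty,$$
*where the supremum runs over deterministic families of matrices of norm at most $C$.*

*Proof.* Haar orthogonal matrices are asymptotically free from bounded deterministic matrices that have a limit joint distribution [7, Theorem 5.2]. Every bounded sequence has a subsequence with such a limit, so $\mathbb E\delta_f\to0$ uniformly.

As a function of $O$, $\delta_f$ is $C'N^{-1/2}$-Lipschitz in the unnormalized Hilbert–Schmidt norm. On each component of the orthogonal group, it therefore deviates from its mean by $\varepsilon/2$ with probability $O(e^{-cN^2})$ [12, Theorem 5.17]. The two means differ by $O(1/N)$, because multiplying by a reflection is a change of rank one. ∎

We also use two facts about tracial $W^*$-probability spaces. An element is *centered* if its trace is zero.

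- **(F1)** If $a,b$ are centered and $*$-free, then $ab$ has spectral radius $\|a\|_2\|b\|_2$ [9, Proposition 4.1].
- **(F2)** Let $a_1,\dots,a_n$ and $b_1,\dots,b_m$ be alternating sequences of centered elements of two free algebras, with $a_1,b_1$ in the same algebra. Then $\tau(a_n\cdots a_1b_1\cdots b_m)=\delta_{nm}\prod_i\tau(a_ib_i)$ [13, Lemma 5.18].

### 2.4 Forward Propagation through MLP

Inductively, let $(Z_\ell,\tilde Z_\ell)$ be a centered Gaussian vector with covariance
$$\sigma_w^2\Gamma_{\ell-1}+\sigma_b^2\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
and let $\Gamma_\ell$ be the matrix of second moments of $(\varphi(Z_\ell),\varphi(\tilde Z_\ell))$. Both variances are positive. Put $d_\ell=\varphi'(Z_\ell)$ and $\tilde d_\ell=\varphi'(\tilde Z_\ell)$. This is the mean-field recursion of [16].

**Proposition 2.3.** *For fixed $\ell$, the empirical law of the pairs $((D_\ell)_{ii},(\tilde D_\ell)_{ii})$ converges almost surely to the law of $(d_\ell,\tilde d_\ell)$.*

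*Proof.* Write the $N\times2$ matrix $(x^{\ell-1},\tilde x^{\ell-1})$ as $\sqrt N\,V\hat\Gamma_{\ell-1}^{1/2}$, where $V$ has orthonormal columns. Assume inductively that $\hat\Gamma_{\ell-1}\to\Gamma_{\ell-1}$ almost surely.

The matrix $O_\ell V$ is independent of $b^\ell$ and has the law of $G(G^\top G)^{-1/2}$, with $G$ standard Gaussian. So the empirical law of the rows of $(\sqrt NO_\ell V,b^\ell)$ converges, weakly and with second moments, to $\mathcal N(0,\operatorname{diag}(1,1,\sigma_b^2))$. The deviation probabilities in these laws of large numbers are summable, so the convergence is almost sure.

The pairs $(h_i^\ell,\tilde h_i^\ell)$ are the images of these rows under a convergent sequence of linear maps. Their empirical law thus converges in the same sense to that of $(Z_\ell,\tilde Z_\ell)$. Now (a1) gives $\hat\Gamma_\ell\to\Gamma_\ell$, and (a2) gives the assertion by the continuous mapping theorem. ∎

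The top subspace is meaningful only below the rank of the Jacobian.

**Definition 2.4.** A level $s\in(0,1)$ is *admissible* for $J_L$ if $s<\mathbb P(d_\ell\ne0)$ for all $\ell$ and, almost surely, $\operatorname{rank}J_L>sN$ for all large $N$.

**Lemma 2.5.**

1. *If $\varphi'\ne0$ almost everywhere, every $s\in(0,1)$ is admissible for every sequence $L(N)$.*
2. *For ReLU, every $s<1/2$ is admissible if $\log L=o(N)$.*
3. *For fixed $L$, the first condition of Definition 2.4 implies the second.*

*Proof.* Given $x^{\ell-1}\ne0$, every coordinate of $W_\ell x^{\ell-1}$ and of $h^\ell$ has a density. In case 1 the zero set of $\varphi$ is null, since $\varphi'$ vanishes almost everywhere on it. By induction, $x^\ell\neq0$ and $D_\ell$ is invertible almost surely. This proves 1.

For the other cases we show that, almost surely on the event that $x^0,\dots,x^{L-1}$ are nonzero,
$$\operatorname{rank}J_L\ge\min_{\ell\le L}\operatorname{rank}D_\ell-1. \tag{2.1}$$
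Condition on the first $\ell-1$ layers, on $b^\ell$, and on $g=W_\ell x^{\ell-1}$. This fixes $r=\operatorname{rank}D_\ell$, which we may suppose positive. The vector $g$ has no zero coordinate, so $g\notin\ker D_\ell$.

Choose a subspace $E\subset\operatorname{Im}J_{\ell-1}$ of dimension $\min(\operatorname{rank}J_{\ell-1},r-1)$, and let $\Pi$ project onto $g^\perp$. The conditional law of $\Pi W_\ell E$ is rotation invariant in $g^\perp$. Its dimension and that of $\Pi\ker D_\ell$ sum to at most $N-1$, so the two meet trivially almost surely. Therefore
$$W_\ell E\cap\ker D_\ell\subset\mathbb Rg\cap\ker D_\ell=\{0\}.$$
Hence $\operatorname{rank}J_\ell\ge\dim E$, and (2.1) follows by induction.

Assertion 3 follows from (2.1) and Proposition 2.3, whose proof also shows that $x^\ell\ne0$ for large $N$. For ReLU, given $x^{\ell-1}\ne0$, the rank of $D_\ell$ is binomial with parameters $(N,1/2)$, and positive rank implies $x^\ell\ne0$. Thus $\mathbb P(\operatorname{rank}J_L\le sN)\le Le^{-cN}$ for large $N$, which proves 2. ∎

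## 3 Key to the Overlap Formula

There are two keys. The invariance makes each layer asymptotically free from everything behind it. Under this freeness, the single number $\rho_{s,t}$ obeys a closed recursion.

### 3.1 Notations

For $s<\mathbb P(d_\ell\ne0)$, let $\omega_\ell>0$ be the unique solution of
$$\mathbb E\,\frac{\omega_\ell d_\ell^2}{1+\omega_\ell d_\ell^2}=s,$$
and set
$$y_\ell=\frac1{\sqrt{v_s}}\Big(\frac{\omega_\ell d_\ell^2}{1+\omega_\ell d_\ell^2}-s\Big),\qquad a_\ell=\frac1{\sqrt{v_s}}\,\frac{\sqrt{\omega_\ell}\,d_\ell}{1+\omega_\ell d_\ell^2},\qquad \gamma_\ell=\mathbb Ey_\ell^2 .$$
Then $\mathbb Ey_\ell=0$ and $\mathbb Ea_\ell^2=1-\gamma_\ell>0$. Define $\tilde y_\ell,\tilde a_\ell,\tilde\gamma_\ell$ in the same way from $\tilde d_\ell$ and $t$. Put
$$\alpha_\ell=\mathbb E[a_\ell\tilde a_\ell],\qquad\beta_\ell=\mathbb E[y_\ell\tilde y_\ell],\qquad m_\ell(\rho)=\beta_\ell+\frac{\alpha_\ell^2\rho}{1-\beta_\ell\rho}. \tag{3.1}$$
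The Cauchy–Schwarz inequality gives
$$|\alpha_\ell|+|\beta_\ell|\le1,\qquad|\beta_\ell|<1,\qquad\alpha_\ell^2\le1-\gamma_\ell. \tag{3.2}$$

We allow the two Jacobians to have different depths $L$ and $\tilde L$. Put $M_\ell=I$ for $\ell>L$, and
$$M_\ell=W_\ell^\top D_\ell M_{\ell+1}D_\ell W_\ell\qquad(\ell\le L). \tag{3.3}$$
Thus $M_1=J_L^\top J_L$. Define $\tilde M_\ell$ likewise with $\tilde L$, and write $\rho_\ell=\rho_{s,t}(M_\ell,\tilde M_\ell)$.

### 3.2 Invariance of MLP

**Lemma 3.1.** *Fix $\ell$, and let $O$ be Haar orthogonal and independent of the MLP. There is an orthogonal matrix $U$, measurable in $(O,x^{\ell-1},\tilde x^{\ell-1})$, with $\operatorname{rank}(U-O)\le2$ and the following property. Replacing $W_\ell$ by $W_\ell U$ preserves the joint law of all parameters and changes none of the vectors $h^k,\tilde h^k$.*

*Proof.* Choose orthonormal vectors $e_1,e_2$, measurably, whose span contains $x^{\ell-1}$ and $\tilde x^{\ell-1}$. Let $S_1$ be the reflection taking $Oe_1$ to $e_1$, and $S_2$ the reflection taking $S_1Oe_2$ to $e_2$. Take the identity if the two vectors already agree. Both $S_1Oe_2$ and $e_2$ are orthogonal to $e_1$, so $S_2$ fixes $e_1$.

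Hence $U=S_2S_1O$ fixes both hidden vectors, and $\operatorname{rank}(U-O)\le2$. Conditionally on $O$ and all parameters other than $W_\ell$, the matrix $U$ is fixed and $O_\ell U$ is Haar distributed. ∎

**Lemma 3.2.** *Fix $\ell$, and let $L(N),\tilde L(N)$ be arbitrary. Almost surely, $(D_\ell,\tilde D_\ell)$ is asymptotically free from each of the pairs*

1. $\big(X_s(M_{\ell+1}),\,X_t(\tilde M_{\ell+1})\big)$,
2. $\big(O_\ell X_s(J_{\ell-1}J_{\ell-1}^\top)O_\ell^\top,\ O_\ell X_t(\tilde J_{\ell-1}\tilde J_{\ell-1}^\top)O_\ell^\top\big)$.

*Proof.* Let $\mathcal A$ be the first pair and $\mathcal B=(D_\ell,\tilde D_\ell)$. Their norms are bounded independently of $N,L,\tilde L$. Apply Lemma 3.1 to layer $\ell+1$. The replacement fixes $\mathcal B$ and turns $\mathcal A$ into $U^\top\mathcal AU$. So $\delta_f(\mathcal A,\mathcal B)$ has the same law as $\delta_f(U^\top\mathcal AU,\mathcal B)$.

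By the rank bound, the latter differs from $\delta_f(O^\top\mathcal AO,\mathcal B)$ by at most $C_f/N$. Condition on the MLP and apply Proposition 2.2. The Borel–Cantelli lemma, applied to the countably many monomials $f$, proves the assertion for this pair.

For the second pair, apply Lemma 3.1 to layer $\ell$. Then $O_\ell$ becomes $O_\ell U$, which differs from $O_\ell O$ by rank at most two. The matrix $O_\ell O$ is Haar distributed and independent of the MLP, so the same argument applies. ∎

The proof uses no information about the forward pass beyond layer $\ell$. This is why the depth is unrestricted.

### 3.3 Effect of One Layer

**Lemma 3.3.** *Consider deterministic sequences of positive semidefinite matrices $M,\tilde M$ and of uniformly bounded diagonal matrices $D,\tilde D$. Assume that*

1. *the empirical law of $(D_{ii},\tilde D_{ii})$ converges to that of $(d_\ell,\tilde d_\ell)$;*
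2. *$\operatorname{rank}(DMD)>sN$ and $\operatorname{rank}(\tilde D\tilde M\tilde D)>tN$ for large $N$;*
3. *$(X_s(M),X_t(\tilde M))$ and $(D,\tilde D)$ are asymptotically free.*

*Then*
$$\rho_{s,t}(DMD,\tilde D\tilde M\tilde D)-m_\ell\big(\rho_{s,t}(M,\tilde M)\big)\to0 .$$

No bound on $M$ or $\tilde M$, and no convergence of their spectra, is assumed.

*Proof.* We drop the index $\ell$. Each construction is also made for the matrices with a tilde.

Firstly, we derive an exact identity. Replace $D$ by $\sqrt\omega D$, and rescale $M$ so that $\lambda=s/(1-s)$ in the definition of $\Phi_s(M)$. With $G=M-I$, we get
$$X:=X_s(M)=\sqrt{v_s}\,G(I+sG)^{-1}.$$
Put
$$T=(I+D^2)^{-1},\qquad Y=\frac{D^2T-sI}{\sqrt{v_s}},\qquad A=\frac{DT}{\sqrt{v_s}}.$$
Then $B:=I+YX=(I+D^2TG)(I+sG)^{-1}$. This matrix is invertible because $\det(I+D^2TG)=\det T\,\det(I+DMD)>0$. The Woodbury identity gives
$$(I+DMD)^{-1}=T-TDG(I+D^2TG)^{-1}DT .$$
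For $F=DMD(I+DMD)^{-1}$ it follows that
$$\frac{F-sI}{\sqrt{v_s}}=Y+AXB^{-1}A. \tag{3.4}$$

Secondly, we pass to the limit. It suffices to work along a subsequence on which $(X,\tilde X,D,\tilde D)$ converges in distribution to self-adjoint elements of a tracial $W^*$-probability space. Let $\mathsf x,\mathsf y,\mathsf a$ be the limits of $X,Y,A$. The pair $(\mathsf x,\tilde{\mathsf x})$ is free from the commutative algebra $\mathcal D$ generated by $\mathsf y,\mathsf a,\tilde{\mathsf y},\tilde{\mathsf a}$. These four elements have the joint law given in Section 3.1.

Both $\mathsf x$ and $\mathsf y$ are centered. By (F1), the spectral radius of $\mathsf{yx}$ is at most $\sqrt\gamma<1$. Therefore $\mathsf b=1+\mathsf{yx}$ is invertible, and its Neumann series converges in norm.

Choose $\delta>0$ with $\mathsf b^*\mathsf b\ge2\delta$. Put $g(u)=1/\max(u,\delta)$ and $B'=g(B^\top B)B^\top$. The matrices $B'$ are bounded, and they converge in $*$-distribution to $\mathsf b^{-1}$, jointly with the other matrices. Only $o(N)$ eigenvalues of $B^\top B$ lie below $\delta$, so $B'-B^{-1}$ has rank $o(N)$.

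The left side of (3.4) and $Y+AXB'A$ are both bounded in norm, and they differ by rank $o(N)$. Their difference thus tends to zero in $\|\cdot\|_2$. So the left side of (3.4) converges, jointly with its counterpart with a tilde, to
$$\xi=\mathsf y+\sum_{k\ge0}(-1)^k\,\mathsf a\,w_k\,\mathsf a,\qquad w_k=\mathsf x(\mathsf{yx})^k .$$

Thirdly, we compute traces. Each $w_k$ is an alternating product of centered elements that begins and ends with $\mathsf x$. Hence $\tau(cw_k)=0$ for every $c\in\mathcal D$. With $e=\mathsf a\tilde{\mathsf a}$, we obtain $\tau(\xi)=0$ and
$$\tau(\xi\tilde\xi)=\beta+\sum_{k,j\ge0}(-1)^{k+j}\,\tau(e\,w_k\,e\,\tilde w_j).$$
Write $e=\alpha+e^\circ$ with $e^\circ$ centered. Every term containing $e^\circ$ is, after a cyclic rotation, the trace of an alternating centered product, so it vanishes. By (F2), $\tau(w_k\tilde w_j)=\delta_{kj}\rho^{k+1}\beta^k$, where $\rho=\tau(\mathsf x\tilde{\mathsf x})$. Therefore
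$$\tau(\xi\tilde\xi)=\beta+\alpha^2\sum_{k\ge0}\rho^{k+1}\beta^k=m(\rho).$$

Lastly, $F$ and $\Phi_s(DMD)$ both belong to the increasing family $\lambda DMD(I+\lambda DMD)^{-1}$, $\lambda>0$. Hence
$$\operatorname{tr}|F-\Phi_s(DMD)|=|\operatorname{tr}F-s|\to\sqrt{v_s}\,|\tau(\xi)|=0 .$$
We may thus replace $F$ by $\Phi_s(DMD)$, and the assertion follows. ∎

### 3.4 Composition of Layers

Use the coordinate $z=(1-\rho)/(1+\rho)\in[0,\infty]$, and set
$$\eta_\ell=\frac{(1-\beta_\ell)^2-\alpha_\ell^2}{1-\beta_\ell^2+\alpha_\ell^2},\qquad \kappa_\ell=\frac{(1+\beta_\ell)^2-\alpha_\ell^2}{1-\beta_\ell^2+\alpha_\ell^2}.$$

**Lemma 3.4.**

1. *We have $\eta_\ell,\kappa_\ell\ge0$ and $\eta_\ell\kappa_\ell\le1$. In the coordinate $z$, the map $m_\ell$ is*
$$z\mapsto\frac{z+\eta_\ell}{1+\kappa_\ell z}. \tag{3.5}$$
*In particular, $m_\ell$ is a continuous nondecreasing self-map of $[-1,1]$.*
2. *Let $S$ be a finite set of layers. The composition of the maps $m_\ell$, $\ell\in S$, in any order, sends $[-1,1]$ to an interval of length at most $2/(1+\sum_{\ell\in S}\gamma_\ell)$.*
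3. *Suppose that $\eta\to0$ and $n\sqrt\eta\to\infty$, with $\kappa>0$ fixed. If $n$ maps (3.5) satisfy $\eta_\ell\sim\eta$ and $\kappa_\ell\to\kappa$ uniformly, then their composition equals $(1+o(1))\sqrt{\eta/\kappa}$, uniformly on $[0,\infty]$.*

*Proof.* For 1, drop the index and put $C=1-\beta^2+\alpha^2\in(0,2]$. Then
$$(1-\beta\rho)\begin{pmatrix}1-m(\rho)\\1+m(\rho)\end{pmatrix}=\frac C2\begin{pmatrix}1&\eta\\\kappa&1\end{pmatrix}\begin{pmatrix}1-\rho\\1+\rho\end{pmatrix},$$
because both sides are affine in $\rho$ and agree at $\pm1$. Nonnegativity follows from (3.2), and $1-\eta\kappa=4\alpha^2/C^2$.

For 2, we use the classical determinant argument for continued fractions. Let $(t_{ij})$ be the product of the $2\times2$ matrices above. Its determinant lies in $[0,1]$. Moreover $t_{11},t_{22}\ge1$, $t_{12}\ge\sum\eta_\ell$ and $t_{21}\ge\sum\kappa_\ell$. The images of $\rho=1$ and $\rho=-1$ differ by
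$$\frac{2\det(t_{ij})}{(t_{22}+t_{12})(t_{11}+t_{21})}\le\frac2{1+\sum(\eta_\ell+\kappa_\ell)}.$$
By (3.2), $\eta+\kappa=2(1+\beta^2-\alpha^2)/C\ge1-\alpha^2\ge\gamma$.

For 3, note that (3.5) is nondecreasing in $z$ and $\eta_\ell$ and nonincreasing in $\kappa_\ell$. So it suffices to treat constant coefficients. With $z_*=\sqrt{\eta/\kappa}$, one step multiplies $(z-z_*)/(z+z_*)\in[-1,1]$ by $(1-\sqrt{\eta\kappa})/(1+\sqrt{\eta\kappa})$. The $n$-th power of this factor tends to zero. ∎

In the *diagonal case* $\tilde x^0=x^0$, $t=s$, we have $\beta_\ell=\gamma_\ell$ and $\alpha_\ell=1-\gamma_\ell$. Then $\eta_\ell=0$, and each layer adds $\kappa_\ell=2\gamma_\ell/(1-\gamma_\ell)$ to $1/z$. Thus the maps commute, they fix $\rho=1$, and
$$1-m_1\circ\cdots\circ m_K(0)=\frac1{1+\Omega_K},\qquad\Omega_K=\sum_{\ell=1}^K\frac{\gamma_\ell}{1-\gamma_\ell}. \tag{3.6}$$

## 4 Overlaps of Singular Subspaces

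Throughout this section, $s$ is admissible for $J_L$ and $t$ is admissible for $\tilde J_{\tilde L}$. The first result is the most general, and the others are derived from it.

**Theorem 4.1.** *Fix $K$, and let $L(N),\tilde L(N)\ge K$. Almost surely,*
$$\rho_1-m_1\circ\cdots\circ m_K(\rho_{K+1})\to0. \tag{4.1}$$
*For fixed $L=\tilde L$, almost surely,*
$$\rho_{s,t}(J_L^\top J_L,\tilde J_L^\top\tilde J_L)\to m_1\circ\cdots\circ m_L(0),\qquad\rho_{s,t}(J_LJ_L^\top,\tilde J_L\tilde J_L^\top)\to m_L\circ\cdots\circ m_1(0). \tag{4.2}$$

*Proof.* Let $\ell\le K$. By (3.3),
$$\rho_\ell=\rho_{s,t}(D_\ell M_{\ell+1}D_\ell,\ \tilde D_\ell\tilde M_{\ell+1}\tilde D_\ell).$$
The two arguments have ranks at least those of $J_L$ and $\tilde J_{\tilde L}$. By Proposition 2.3 and Lemma 3.2, the hypotheses of Lemma 3.3 hold almost surely. Hence $\rho_\ell-m_\ell(\rho_{\ell+1})\to0$. Uniform continuity of the maps gives (4.1).

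Taking $K=L$ and using $\rho_{L+1}=0$ gives the first limit in (4.2). For the second, apply Lemma 3.3 successively to
$$J_\ell J_\ell^\top=D_\ell\big(W_\ell J_{\ell-1}J_{\ell-1}^\top W_\ell^\top\big)D_\ell,$$
using the second pair in Lemma 3.2. ∎

At large depth, the soft projections become true projections.

**Theorem 4.2.** *The limit*
$$R=\lim_{K\to\infty}m_1\circ\cdots\circ m_K(\rho)$$
*exists and does not depend on $\rho\in[-1,1]$, provided that $\sum_\ell\gamma_\ell=\sum_\ell\tilde\gamma_\ell=\infty$. Under this condition, if $L(N),\tilde L(N)\to\infty$, then almost surely*
$$\operatorname{tr}(P_s\tilde P_t)\to st+\sqrt{v_sv_t}\,R .$$

*Proof.* The intervals $m_1\circ\cdots\circ m_K([-1,1])$ are nested. By Lemma 3.4 they shrink to a point $R$. Letting $N\to\infty$ and then $K\to\infty$ in (4.1) gives $\rho_1\to R$.

Apply this conclusion in the diagonal case with equal depths. There $R=1$, so $\rho_{s,s}(M_1,M_1)\to1$. Lemma 2.1 gives
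$$\|P_s-\Phi_s(M_1)\|_2\to0, \tag{4.3}$$
and the same holds for $\tilde P_t$. Since $\operatorname{tr}(\Phi_s(M_1)\Phi_t(\tilde M_1))=st+\sqrt{v_sv_t}\,\rho_1$, the theorem follows. ∎

Note that $\gamma_\ell>0$ unless $|\varphi'|$ is almost everywhere constant. So the divergence condition holds for ReLU, and for any other activation with nonconstant $|\varphi'|$ when the variance of $Z_\ell$ is at a fixed point.

Next we measure how much of the top subspace is decided by the first layers. Let $\mathcal F_K$ be the $\sigma$-algebra generated by the parameters of layers $1,\dots,K$.

**Proposition 4.3.** *Assume $\sum_\ell\gamma_\ell=\infty$ and $L(N)\to\infty$. For fixed $K$, almost surely,*
$$\lim_{N\to\infty}\|P_s-\Phi_s(J_K^\top J_K)\|_2^2=\frac{v_s}{1+\Omega_K}=\lim_{N\to\infty}\mathbb E\,\big\|P_s-\mathbb E[P_s\mid\mathcal F_K]\big\|_2^2 .$$
*Thus no function of the first $K$ layers has asymptotically smaller mean squared error than $\Phi_s(J_K^\top J_K)$.*

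*Proof.* Put $F=\Phi_s(J_K^\top J_K)$ and $e=v_s/(1+\Omega_K)$. Apply (4.1) in the diagonal case with $\tilde L=K$, so that $\rho_{K+1}=0$. By (3.6) and (4.3), $\operatorname{tr}(P_sF)\to s-e$. By (4.2), also $\operatorname{tr}F^2\to s-e$. This proves the first equality.

For the second, take another MLP with the same input and the same first $K$ layers, but with independent copies of the later parameters. Denote its objects by primes.

The pair $(X_s(M_{\ell+1}),X_s(M'_{\ell+1}))$ is asymptotically free from $D_\ell$ for $\ell\le K$. For $\ell<K$, the proof of Lemma 3.2 is unchanged. For $\ell=K$, multiply both $W_{K+1}$ and $W'_{K+1}$ by the same $U$. Multiplying only $W_{K+1}$ by $U$ shows in the same way that $X_s(M_{K+1})$ and $X_s(M'_{K+1})$ are asymptotically free. They are centered, so $\rho_{s,s}(M_{K+1},M'_{K+1})\to0$.

Lemma 3.3, (3.6) and (4.3) now give $\operatorname{tr}(P_sP_s')\to s-e$ almost surely. By conditional independence and bounded convergence,
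$$\mathbb E\|\mathbb E[P_s\mid\mathcal F_K]\|_2^2=\mathbb E\operatorname{tr}(P_sP_s')\to s-e .$$
Subtracting this from $\|P_s\|_2^2\to s$ completes the proof. ∎

For left singular subspaces we take the wide limit first.

**Proposition 4.4.** *Fix $L=\tilde L$, let $t=s$, and assume $\gamma_\ell=\tilde\gamma_\ell$ for $\ell\le L$. Put $r_L=m_L\circ\cdots\circ m_1(0)$. Almost surely,*
$$\limsup_{N\to\infty}\Big|\,\|Q_s-\tilde Q_s\|_2-\sqrt{2v_s(1-r_L)}\,\Big|\le4\sqrt{\frac{v_s}{1+\Omega_L}} .$$

*Proof.* Put $F=\Phi_s(J_LJ_L^\top)$ and $e=v_s/(1+\Omega_L)$. By (4.2) and (3.6), $\|F-\tilde F\|_2^2\to2v_s(1-r_L)-2e$. By Lemma 2.1, the upper limits of $\|Q_s-F\|_2^2$ and $\|\tilde Q_s-\tilde F\|_2^2$ are at most $e$. The triangle inequality gives the bound. ∎

## 5 Application

For $t=s$, Theorem 4.2 gives the almost sure limit
$$\Delta_s:=\lim_{N\to\infty}\|P_s-\tilde P_s\|_2^2=2v_s(1-R).$$
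Let $z_\ell$ be the $z$-coordinate of $\lim_K m_\ell\circ\cdots\circ m_K(0)$. Then
$$z_\ell=\frac{z_{\ell+1}+\eta_\ell}{1+\kappa_\ell z_{\ell+1}},\qquad\Delta_s=\frac{4v_sz_1}{1+z_1}. \tag{5.1}$$

### 5.1 Order, Criticality and Chaos

Assume that $\varphi'$ is Lipschitz, nonconstant, and nonzero almost everywhere. Examples are tanh, erf, the sigmoid and SiLU. Let $q>0$ satisfy
$$q=\sigma_w^2\,\mathbb E\varphi(Z)^2+\sigma_b^2,\qquad Z\sim\mathcal N(0,q).$$
Normalize the inputs so that $Z_1$ and $\tilde Z_1$ have variance $q$. Then all layers have variance $q$, so $\omega_\ell=\omega$ and $\gamma_\ell=\gamma>0$ are constant. Theorem 4.2 applies to every $s$ and every $L(N)\to\infty$.

Write the correlation of $(Z_\ell,\tilde Z_\ell)$ as $1-\varepsilon_\ell$. In particular, with $|\cdot|$ the Euclidean norm,
$$\varepsilon:=\varepsilon_1=\frac{\sigma_w^2}{2q}\lim_{N\to\infty}\frac{|x^0-\tilde x^0|^2}{N}.$$
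Define
$$\chi=\sigma_w^2\,\mathbb E\varphi'(Z)^2,\qquad\kappa_0=\frac{2\gamma}{1-\gamma},\qquad c_s=\frac{q\,\omega}{v_s}\,\mathbb E\frac{\varphi''(Z)^2}{(1+\omega\varphi'(Z)^2)^2}>0 .$$
As in [16], the MLP is called ordered, critical or chaotic according as $\chi<1$, $\chi=1$ or $\chi>1$.

**Theorem 5.1.** *As $\varepsilon\downarrow0$,*
$$\frac{\Delta_s}{4v_s}\sim\begin{cases}\dfrac{c_s\,\varepsilon}{1-\chi},&\chi<1,\\[3mm]\sqrt{\dfrac{c_s\,\varepsilon}{\kappa_0}},&\chi=1,\\[3mm]\dfrac{\log\chi}{\kappa_0\log(1/\varepsilon)},&\chi>1.\end{cases}$$

*Proof.* Let $(Z,\tilde Z)$ have variances $q$ and correlation $1-u$. For a Lipschitz function $g$ with orthonormal Hermite coefficients $g_n$,
$$\tfrac12\mathbb E\big(g(Z)-g(\tilde Z)\big)^2=\sum_ng_n^2\big(1-(1-u)^n\big). \tag{5.2}$$
Since $\sum ng_n^2=q\,\mathbb Eg'(Z)^2$, this is at most $uq\,\mathbb Eg'(Z)^2$, and it is asymptotic to that bound as $u\to0$.

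Take $g=\varphi$, for which $\sum n(n-1)g_n^2=q^2\mathbb E\varphi''(Z)^2<\infty$. We obtain $\varepsilon_{\ell+1}=\psi(\varepsilon_\ell)$, where $\psi$ is $\sigma_w^2/q$ times (5.2) and
$$\chi u-Cu^2\le\psi(u)\le\chi u. \tag{5.3}$$

The coefficients of layer $\ell$ are functions of $u=\varepsilon_\ell$. We have
$$1-\alpha-\beta=\tfrac12\mathbb E(a-\tilde a)^2+\tfrac12\mathbb E(y-\tilde y)^2 .$$
As functions of $d$, the squared derivatives of $a$ and $y$ sum to $\omega/(v_s(1+\omega d^2)^2)$. So (5.2) shows that $1-\alpha-\beta$ is at most $c_su$ and asymptotic to it. Also $\alpha\to1-\gamma$ and $\beta\to\gamma$ as $u\to0$, while $|\beta|\le\gamma$ for all $u$. Therefore $\kappa$ is bounded, $\eta(u)\le Cu$, and
$$\eta(u)\sim c_su,\qquad\kappa(u)\to\kappa_0\qquad(u\to0). \tag{5.4}$$
By (5.1), it remains to find the asymptotics of $z_1$.

*Ordered phase.* Starting the composition from $z=0$ gives $z_\ell\le\sum_{j\ge\ell}\eta_j$. By (5.3) and (5.4), every $z_\ell$ is $O(\varepsilon)$ and
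$$z_1\le(1+o(1))\,c_s\varepsilon/(1-\chi).$$
For fixed $n$, the first $n$ denominators in (5.1) are $1+O(\varepsilon)$, and $\varepsilon_j\sim\chi^{j-1}\varepsilon$ for $j\le n$. Hence $z_1\ge(1+o(1))\,c_s\varepsilon\sum_{j\le n}\chi^{j-1}$. Now let $n\to\infty$.

*Critical phase.* Take $n=\lfloor\varepsilon^{-3/4}\rfloor$. By (5.3), $\varepsilon-Cn\varepsilon^2\le\varepsilon_j\le\varepsilon$ for $j\le n$. Part 3 of Lemma 3.4, with $\eta=c_s\varepsilon$, gives $z_1\sim\sqrt{c_s\varepsilon/\kappa_0}$.

*Chaotic phase.* Put $\Lambda=\log(1/\varepsilon)/\log\chi$ and fix $\delta\in(0,1)$. The map $g_j(z)=z/(1+\kappa_jz)$ is increasing and $1$-Lipschitz, and $z_j\le\eta_j+g_j(z_{j+1})$. Since $g_j$ adds $\kappa_j$ to $1/z$, iteration gives
$$z_1\le\sum_{j\le n}\eta_j+\Big(\sum_{j\le n}\kappa_j\Big)^{-1}.$$
For $n=\lfloor(1-\delta)\Lambda\rfloor$, the first sum is $O(\varepsilon^\delta)$, and $\kappa_j\to\kappa_0$ uniformly in $j\le n$. Thus $\limsup\kappa_0\Lambda z_1\le1/(1-\delta)$.

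For the lower bound, choose $u_0\in(0,1/\chi)$ so small that, on $(0,\chi u_0]$,
$$\psi(u)\ge\chi^{1-\delta}u,\qquad\kappa(u)\le(1+\delta)\kappa_0,\qquad\eta(u)\ge c_su/2 .$$
Let $\varepsilon<u_0$, and let $n$ be the first index with $\varepsilon_n>u_0$. Then $\varepsilon_n\le\chi u_0$ and $n\le\Lambda/(1-\delta)+2$. Monotonicity of (3.5) gives $z_n\ge\eta_n\ge c_su_0/2$. Since $1/z_j\le1/z_{j+1}+\kappa_j$, we get
$$\frac1{z_1}\le\frac2{c_su_0}+n(1+\delta)\kappa_0 .$$
Thus $\liminf\kappa_0\Lambda z_1\ge(1-\delta)/(1+\delta)$. Letting $\delta\to0$ completes the proof. ∎

At criticality the forward pass does not expand the distance between the inputs, by (5.3). The top singular subspace nevertheless moves by the square root of that distance. On the output side, the critical phase behaves like the ordered one.

**Corollary 5.2.** *Let $\varepsilon\in(0,1]$. Then $\varepsilon_\ell$ has a limit $\varepsilon_*$. With $z_*=\sqrt{\eta(\varepsilon_*)/\kappa(\varepsilon_*)}$, almost surely,*
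$$\lim_{L\to\infty}\limsup_{N\to\infty}\Big|\,\|Q_s-\tilde Q_s\|_2^2-\frac{4v_sz_*}{1+z_*}\Big|=0 .$$
*The left singular subspaces merge, meaning that $z_*=0$, if and only if $\chi\le1$.*

*Proof.* By (5.2), $\psi$ is increasing and strictly concave on $[0,1]$, with $\psi(0)=0$, $\psi'(0)=\chi$ and $\psi(1)\le1$. So $\varepsilon_*$ exists, and it vanishes exactly when $\chi\le1$.

For $u\in(0,1]$, the Hermite expansion gives $0\le\beta<\gamma$ and $0\le\alpha\le1-\gamma$. Hence $\eta(u)$ and $\kappa(u)$ are positive, whereas $\eta(0)=0$ and $\kappa(0)=\kappa_0$.

The maps $m_\ell$ converge uniformly to a map with fixed point $z_*$. For fixed $n$, the image of $m_L\circ\cdots\circ m_{L-n+1}$ has length at most $2/(1+n\gamma)$. It contains $r_L$, and also a point that tends to the fixed point as $L\to\infty$. So $r_L$ converges to the fixed point, and Proposition 4.4 applies. ∎

### 5.2 ReLU Networks

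Let $\varphi$ be ReLU, $\sigma_b=0$, and $s,t<1/2$. Let $\theta=\theta_1$ be the limit angle between the inputs. The correlation of $(Z_\ell,\tilde Z_\ell)$ is $\cos\theta_\ell$, where, by [5],
$$\cos\theta_{\ell+1}=\frac{\sin\theta_\ell+(\pi-\theta_\ell)\cos\theta_\ell}{\pi}.$$
For $\theta>0$, the sequence $\theta_\ell$ decreases strictly to zero, and Taylor expansion gives
$$\theta_{\ell+1}=\theta_\ell-\frac{\theta_\ell^2}{3\pi}+O(\theta_\ell^3),\qquad\text{so that}\qquad\theta_\ell\sim\frac{3\pi}\ell. \tag{5.5}$$

Here $d_\ell\in\{0,1\}$, $\mathbb E[d_\ell\tilde d_\ell]=(1-\theta_\ell/\pi)/2$, and $\omega/(1+\omega)=2s$. Hence $\gamma_\ell=s/(1-s)$, and the coefficients in Theorem 4.2 are
$$\alpha_\ell=\sqrt{\frac{(1-2s)(1-2t)}{(1-s)(1-t)}}\Big(1-\frac{\theta_\ell}\pi\Big),\qquad\beta_\ell=\sqrt{\frac{st}{(1-s)(1-t)}}\Big(1-\frac{2\theta_\ell}\pi\Big).$$

**Corollary 5.3.** *In 1 and 2, let $L\to\infty$ with $\log L=o(N)$.*

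1. *If $\theta\le\pi/2$, then $\lim\operatorname{tr}(P_s\tilde P_t)>st$. In particular, the top subspaces at orthogonal inputs are not asymptotically free.*
2. *As $\theta\downarrow0$, $\ \Delta_s\sim\sqrt{8s(1-s)(1-2s)\,\theta/\pi}$.*
3. *Fix $\theta>0$. Almost surely, the upper and lower limits of $\|Q_s-\tilde Q_s\|_2^2$ as $N\to\infty$ are both asymptotic to $\sqrt{24s(1-s)(1-2s)/L}$ as $L\to\infty$.*

*Proof.* If $\theta\le\pi/2$, then all $\beta_\ell\ge0$, and $\alpha_1,\beta_2>0$. The maps $m_\ell$ preserve $[0,1]$, so $R\ge\beta_1+\alpha_1^2\beta_2>0$. This proves 1.

For $t=s$, as $\theta_\ell\to0$,
$$\eta_\ell\sim\frac{\theta_\ell}{\pi(1-s)},\qquad\kappa_\ell\to\frac{2s}{1-2s}.$$
By (5.5), $\theta_\ell\sim\theta$ uniformly for $\ell\le\theta^{-3/4}$. Part 3 of Lemma 3.4 and (5.1) give 2.

Similarly, $\theta_\ell\sim3\pi/L$ uniformly over the last $\lfloor L^{3/4}\rfloor$ layers. The same lemma gives $2v_s(1-r_L)\sim\sqrt{24s(1-s)(1-2s)/L}$. In Proposition 4.4 the main term is thus of order $L^{-1/4}$, and the error is $O(L^{-1/2})$. This proves 3. ∎

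For comparison, apply the proof for the second pair in Lemma 3.2 to the symmetric part of $J_{\ell-1}\tilde J_{\ell-1}^\top$. For fixed $L$ it gives the usual mean-field formula
$$\frac{\operatorname{tr}(J_L\tilde J_L^\top)}{\|J_L\|_2\|\tilde J_L\|_2}\to\prod_{\ell=1}^L\Big(1-\frac{\theta_\ell}\pi\Big).$$
For $0<\theta<\pi$ the product is $L^{-3+o(1)}$. So the two Jacobians become orthogonal as matrices while their left singular subspaces come to coincide.

## 6 Discussion

The invariance of the MLP controls singular vectors as well as singular values. Applied to one layer at a time, it needs no control of the deeper layers, because their influence on the overlap is a single number and the maps $m_\ell$ forget that number. For this reason Theorem 4.2 also covers the opposite order of limits when $\varphi'\neq0$ almost everywhere. If the projections converge in probability as $L\to\infty$ at each fixed width, then taking $L(N)$ large enough shows that their limits obey the same formula.

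Our results concern subspaces of dimension proportional to $N$, so they do not describe an individual singular vector. Theorem 5.1 takes $N\to\infty$ before $\varepsilon\to0$, and the results on left singular subspaces take the width to infinity before the depth.

The overlap determines the mean squared cosine of the principal angles between two subspaces, and we have not computed the full distribution of those angles. We expect that the method extends to Gaussian weights, whose singular values would act as an additional diagonal layer shared by both inputs.
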